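# How Many Inactive Constraints Must an Exchange Method Keep? A Sharp Threshold for Strongly Convex Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exchange methods for convex semi-infinite programs in $n$ variables with a strongly convex objective and a Slater point. The methods keep all constraints with positive multipliers, may add any finite number of violated constraints, and may carry a *reserve* of $\ell$ further constraints. Their choices may be random and may use the whole history and full knowledge of the constraints, but they see the objective only at the iterates. We prove that the reserve needed for a polynomial iteration bound is $(1-o(1))n$. If $\ell\le(1-\varepsilon)n$ with $\varepsilon>0$ fixed, every such method needs $2^{\Omega(n^{1/4})}$ iterations on some problem with a smooth objective, $n$ linear constraints, and condition number $2^{O(n^{1/4})}$. A superpolynomial bound persists up to $\ell=n-n^{2/3+\beta}$, for each fixed $0<\beta\le1/3$. With $\ell=n$, one method solves every problem of the class in $O(n\log\chi)$ iterations, where $\chi$ measures conditioning and accuracy. This count does not include the work of selecting constraints.

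**Key words.** convex semi-infinite programming, exchange methods, constraint dropping, iteration complexity, lower bounds

**AMS subject classifications.** 90C34, 90C25, 90C60, 65K05

## 1. Introduction

Let $\Omega$ be a nonempty compact index set, and consider the semi-infinite programming (SIP) problem

$$(\mathrm P)\qquad \min\ f(x)\quad\text{s.t.}\quad g(x,s)\le0\ \ \forall s\in\Omega ,$$

where $x\in\mathbb R^n$. Chebyshev approximation and filter design lead to problems of this form; see [12, 19]. We work under the following hypotheses.

**Assumption A.**

(i) $f$ is continuously differentiable and strongly convex with modulus $\mu>0$.

(ii) Each $g(\cdot,s)$ is convex, and $g$ and $\nabla_xg$ are continuous on $\mathbb R^n\times\Omega$.

(iii) Some point $\hat x$ satisfies $g(\hat x,s)<0$ for all $s\in\Omega$.

An exchange method solves a sequence of finite relaxations of (P), adding some constraints and dropping others. Topkis [18] and Eaves and Zangwill [6] showed that suitable convexity assumptions allow inactive constraints to be dropped. Zhang, Wu, and López [19] proposed a particularly economical scheme: add any constraint violated by more than a tolerance $\eta$, and drop every constraint with zero multiplier, apart from a fixed initial set. They proved finite termination under strict convexity, observed that several violated constraints may be added at once, and suggested that the dropping rule is the main source of the method's speed. For strongly convex objectives, linear constraints, and nearly most violated indices, Oustry and Cerulli [17] proved an $O(1/k)$ rate that allows such dropping. Their bounds are polynomial in $1/\eta$ and $1/\mu$.

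We ask how much can be dropped if the number of iterations is to be polynomial in $n$ and in the *logarithms* of these quantities. In particular, can a better adding rule, or massive multiple exchange, give such a bound for the method of [19]?

We consider all methods that keep the constraints with positive multipliers and see $f$ only at their iterates. Violated constraints may be added free of charge. All other constraints in the next subproblem are charged to a reserve of size $\ell$. Our results are as follows.

- If $\ell\le(1-\varepsilon)n$, every method, randomized or not, needs $2^{\Omega((\varepsilon^3n)^{1/4})}$ iterations in the worst case, provided $(\varepsilon^3n)^{1/4}$ exceeds a constant multiple of $\log n$ (Theorem 3.1). The hard problems have only $n$ constraints, all linear. Their objective is smooth, and the logarithm of their condition number is $O(n^{1/4})$.
- For fixed $\varepsilon$, the elementary bound for the cheap rule of [19] is optimal among all these methods, up to a polylogarithmic factor, already in polylogarithmic dimension (Theorem 3.2).
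- With $\ell=n$, a number of subproblems linear in $n$ and logarithmic in the other data suffices for every compact $\Omega$ (Theorem 4.1).

We now compare these results with the closest work known to us. De Loera, Haddock, and Rademacher [3] proved an exponential bound for Wolfe's minimum-norm-point method with one insertion rule. Disser and Mosis [5] and Bach, Disser, Huiberts, and Mosis [1] proved exponential bounds for all pivot rules of a primal active-set method with single updates, but for nonconvex problems. Disser, Loho, Maat, and Mosis [4] classified simplex pivot rules by the information they use and treated deterministic ranking-based rules.

In abstract models, Gärtner [8] proved an exponential deterministic lower bound for abstract optimization problems. A recent preprint [7] gives a superpolynomial randomized lower bound for acyclic unique sink orientations. The special case of Theorem 3.1 with single exchanges and no reserve is in the spirit of these two results. The main new points are that the bound holds for smooth convex programs, survives unrestricted multiple exchange, and extends to the asymptotically exact reserve threshold. On the positive side, Clarkson's algorithm [2] solves a finite linear program through an expected $O(n\log|\Omega|)$ subproblems with $O(n^2)$ constraints each.

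Several of our tools are borrowed. Binary counters go back to Klee and Minty [13], and random resets appear in the work of Matoušek and Szabó [15]. Local smoothing of a maximum of affine functions is standard in oracle complexity; see [11]. Section 4 combines the center-of-gravity method [14, 16] with the polarity argument of Grötschel, Lovász, and Schrijver [9].

Section 2 defines the class of methods. Section 3 proves the lower bounds, section 4 proves the upper bound, and section 5 discusses what remains open.

## 2. Algorithm description

For a finite set $G\subset\Omega$, possibly empty, consider

$$P(G):\qquad\min\ f(x)\quad\text{s.t.}\quad g(x,s)\le0,\ \ s\in G .$$

Under Assumption A this problem has a unique solution $x(G)$. It is characterized by feasibility and the existence of multipliers satisfying

$$\nabla f(x)+\sum_{s\in G}\nu(s)\nabla_xg(x,s)=0,\qquad \nu(s)\ge0,\qquad\nu(s)g(x,s)=0. \tag{2.1}$$

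We write $x^*$ and $f^*$ for the solution and the optimal value of (P).

**Algorithm 2.1** (exchange method with reserve $\ell$).

*Step 0.* Fix $\eta>0$. Put $G_0:=\emptyset$ and $k:=0$.

*Step 1.* Compute $x^k:=x(G_k)$ and multipliers $\nu_k$. Put
$$E_k:=\{s\in G_k:\nu_k(s)>0\},\qquad V_k:=\{s\in\Omega:g(x^k,s)>0\}.$$

*Step 2.* If $g(x^k,s)\le\eta$ for all $s\in\Omega$, stop.

*Step 3.* Choose a finite set $G_{k+1}\subset\Omega$ with
$$E_k\subset G_{k+1},\qquad |G_{k+1}\setminus(E_k\cup V_k)|\le\ell . \tag{2.2}$$
Increase $k$ by one and return to Step 1.

The number of iterations is the final value of $k$. We call the rule in Step 3 *local* if it accesses $f$ only through the earlier iterates, their multipliers, and the value and derivatives of $f$ at those iterates. Some comments explain the scope of this definition.

- A local rule may know $g$ and $\Omega$ completely. It may use a priori bounds on the data, derivatives of any order, random bits, and unlimited memory and computation.
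- Adding the most violated index, the first violated index on a grid, a random violated index, or all violated local maximizers are local rules.
- The reserve may contain formerly active indices, nearly active indices, or indices never used before.
- The method of [19], with single or multiple exchange, has reserve zero when its initial set is empty, which strong convexity permits. A nonempty initial set can be charged to the reserve.

Fix $0<r\le R$ such that the ball of radius $r$ about $\hat x$ is feasible for (P) and $R^2\ge2(f(\hat x)-f(x^0))/\mu$. Let $\mathcal B$ be the closed ball of radius $R$ about $\hat x$. Let $M$ and $\Lambda$ be positive Lipschitz constants on $\mathcal B$ for $f$ and for all $g(\cdot,s)$, respectively. Define

$$\chi:=\max\Big\{e,\ \frac{4R^2\Lambda^2M}{r\mu\eta^2}\Big\}. \tag{2.3}$$

We call an iteration bound *polynomial* if it is polynomial in $n$ and $\ln\chi$.

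**Proposition 2.1.** *The iterates and $x^*$ lie in $\mathcal B$, and*
$$f(x^{k+1})-f(x^k)\ge\frac\mu2\|x^{k+1}-x^k\|^2,\qquad f^*-f(x^k)\ge\frac\mu2\|x^*-x^k\|^2 .$$

*Proof.* If $y$ minimizes $f$ over a convex set, then $f(x)\ge f(y)+\frac\mu2\|x-y\|^2$ on that set. By (2.1), $x^k$ solves $P(E_k)$, for which $x^{k+1}$, $x^*$, and $\hat x$ are feasible. This gives the two inequalities. Since $f(x^k)\ge f(x^0)$, it also gives $x^k\in\mathcal B$. The same argument applies to $x^*$ and $\hat x$. □

The next bound is a quantitative form of the termination argument in [19].

**Proposition 2.2.** *If each $G_{k+1}$ contains an index $s$ with $g(x^k,s)>\eta$, then the number of iterations is at most*
$$K:=\frac{2\Lambda^2(f^*-f(x^0))}{\mu\eta^2}. \tag{2.4}$$

*Proof.* Since $g(x^{k+1},s)\le0$, we have $\|x^{k+1}-x^k\|>\eta/\Lambda$. By Proposition 2.1, each iteration raises $f$ by at least $\mu\eta^2/(2\Lambda^2)$, and the values never exceed $f^*$. □

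## 3. Complexity analysis

Throughout this section, $0<\varepsilon\le1$, and the positive integers $n$ and $L$ satisfy

$$\log_2n\le L\le\tfrac1{12}(\varepsilon^3n)^{1/4}. \tag{3.1}$$

The constraints are fixed:
$$\Omega=\{1,\dots,n\},\qquad g(x,s)=x_s. \tag{3.2}$$

We construct a random objective that encodes an $L$-digit binary counter. To advance the counter, a working set must contain most of a hidden random set of indices. At each iterate, most constraints are slack, so (2.2) forces the method to omit many of them. These omissions prevent it from advancing more than once per iteration.

### 3.1. Tests and states

Put
$$T=2^L,\quad m=\lceil5/\varepsilon\rceil,\quad\alpha=\frac{\varepsilon}{8L},\quad\delta=\frac1{4L},\quad b=24L^2,\quad\theta_j=4b(L-j)\ \ (0\le j\le L).$$
By (3.1), we have $\varepsilon n\ge12^4$ and $m\le6/\varepsilon\le n\le T$. Moreover,

$$(1-\delta)\,\alpha\,\frac{\varepsilon^2n}{12}\ \ge\ \frac{\varepsilon^3n}{128L}\ \ge\ 162L^3\ >\ \theta_0+b . \tag{3.3}$$

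Partition $\Omega$ into parts $H_1,\dots,H_m$, each of size at most $\lceil n/m\rceil\le\varepsilon n/4$.

The *level* $\lambda(u)$ of a positive integer $u$ is the exponent of $2$ in $u$. For $0\le t\le T-2$, define the following subsets of $\{1,\dots,T\}$:
$$U^-(t)=\{u:\ u\le t<u+2^{\lambda(u)}\},\qquad U^+(t)=\{u:\ u-2^{\lambda(u)}\le t<u\}.$$

**Lemma 3.1.**

(a) *$|U^-(t)|\le L-1$, and $U^-(t)\subset U^-(t-1)\cup\{t\}$ for $t\ge1$.*

(b) *$U^+(t)$ contains $t+1$ and $T$. Every $u\in U^+(t)$ other than $t+1$ satisfies $\lambda(u)>\lambda(t+1)$.*

(c) *If $t<t'$, then $U^+(t)\cap U^-(t')\ne\emptyset$.*

*Proof.* (a) The elements of $U^-(t)$ arise by choosing a binary digit $1$ of $t$ and clearing all lower digits. A number $t\le T-2$ has at most $L-1$ such digits. The inclusion follows from the definition.

(b) The first assertion is immediate. If $u\ne t+1$, then $t+1$ lies strictly between $u-2^{\lambda(u)}$ and $u$, which are consecutive multiples of $2^{\lambda(u)}$.

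(c) Choose $u\in(t,t']$ of maximal level. Both $u-2^{\lambda(u)}$ and $u+2^{\lambda(u)}$ are divisible by $2^{\lambda(u)+1}$, so both lie outside $(t,t']$. □

Choose random sets $A_1,\dots,A_T\subset\Omega$ by placing each index in each set independently with probability $\alpha$. A *cell* is a pair $c=(u,i)$ with $1\le u\le T$ and $1\le i\le m$. We order cells lexicographically and write $A_c=A_u\cap H_i$. The sets $A_c$ are independent.

A set $D\subset\Omega$ *fails the cell* $c=(u,i)$ if
$$|D\cap A_c|>\theta_{\lambda(u)}.$$
It *fails test* $u$ if it fails one of $(u,1),\dots,(u,m)$. To *pass* means not to fail. Below, $D$ will be a set of omitted or violated constraints. Note that a subset of a passing set also passes.

For $0\le t\le T-2$ and $1\le i\le m$, let

$$W(t,i)=\bigcup_{u\in U^-(t)}A_u\ \cup\ \bigcup_{j<i}A_{(t+1,j)}\ \cup\ H_i . \tag{3.4}$$

This set depends only on the cells preceding $(t+1,i)$. A *configuration* is a triple $\sigma=(t,i,V)$ with $V\subset W(t,i)$. Its *basis* and *rank* are
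$$B=W(t,i)\setminus V,\qquad\rho=(tm+i-1)n+|B| .$$
We call the configuration a *state* if

- **(S1)** $V$ passes every test in $U^-(t)$;
- **(S2)** $V$ passes the cells $(t+1,j)$ with $j<i$ and fails $(t+1,i)$;
- **(S3)** $V$ fails every test in $U^+(t)$.

By (S2), such a state has $V\neq\emptyset$ and hence $|B|<n$. The ranks therefore order these states lexicographically by $(t,i,|B|)$, and they are smaller than $J/2$, where
$$J:=2mnT.$$
We add one *terminal state*, with $V=\emptyset$, $B=A_T$, and $\rho=J$.

**Lemma 3.2.** *If $\sigma$ and $\sigma'$ are distinct states with $\rho\le\rho'$, then $V\cap B'\ne\emptyset$.*

*Proof.* If $\sigma'$ is terminal, then $V$ meets $A_T$ by (S3) and Lemma 3.1(b). Otherwise, it suffices to find $Z\subset W(t',i')$ with $|V\cap Z|>|V'\cap Z|$. There are three cases.

If $t<t'$, take $u\in U^+(t)\cap U^-(t')$. By (S3), $V$ fails some cell $c$ of test $u$, and by (S1), $V'$ passes it. Take $Z=A_c$.

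If $t=t'$ and $i<i'$, take $Z=A_{(t+1,i)}$ and use (S2).

If $(t,i)=(t',i')$, then $|V|\ge|V'|$ and $V\ne V'$. Take the nonempty set $Z=V\setminus V'$. □

### 3.2. The objective function

Put $\mu=1/(8nJ)$. For each configuration, and for the terminal state, define

$$x^\sigma_s=\begin{cases}1,&s\in V,\\0,&s\in B,\\-2\mu,&\text{otherwise},\end{cases}
\qquad
q_\sigma(x)=\frac{\rho}{2J}-\sum_{s\in B}x_s+\frac\mu2\|x-x^\sigma\|^2 .$$

**Lemma 3.3.** *For every choice of $A_1,\dots,A_T$, there is a function $f\in C^\infty(\mathbb R^n)$ with the following properties.*

(a) *The function $f-\frac\mu2\|\cdot\|^2$ is convex and $\sqrt n$-Lipschitz, and $\nabla f$ is Lipschitz with constant $9n^{3/2}/\mu$.*

(b) *For every state $\sigma$, $f=q_\sigma$ in a neighborhood of $x^\sigma$.*

(c) *If $\sigma$ is a state and $B\subset G\subset\Omega\setminus V$, then $x(G)=x^\sigma$. The multipliers are unique and equal $1$ on $B$ and $0$ on $G\setminus B$.*

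*Proof.* Let $\sigma\ne\sigma'$ be states. Since $\|x^\sigma-x^{\sigma'}\|^2\le2n$,
$$q_\sigma(x^\sigma)-q_{\sigma'}(x^\sigma)\ \ge\ \frac{\rho-\rho'}{2J}+\sum_{s\in B'}x^\sigma_s-n\mu .$$
If $\rho>\rho'$, the first term on the right is at least $1/(2J)=4n\mu$, and the sum is at least $-2n\mu$. If $\rho\le\rho'$, the first term is at least $-1/2$, and Lemma 3.2 shows that the sum is at least $1-2n\mu$. In both cases,

$$q_\sigma(x^\sigma)-q_{\sigma'}(x^\sigma)\ge n\mu . \tag{3.5}$$

The functions $a_\sigma=q_\sigma-\frac\mu2\|\cdot\|^2$ are affine, with all partial derivatives in $[-1,1]$. Their maximum $h$ over all states is convex and $\sqrt n$-Lipschitz. By (3.5), $h(x)=a_\sigma(x)$ whenever $\|x-x^\sigma\|_\infty\le\mu/2$.

Choose an even, unimodal $C^\infty$ probability density $\varphi_0$ supported in $[-\mu/4,\mu/4]$ and bounded by $4/\mu$. Then $\int|\varphi_0'|\le8/\mu$. Put
$$\varphi(x)=\prod_{s=1}^n\varphi_0(x_s),\qquad f=\frac\mu2\|\cdot\|^2+h*\varphi .$$
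Convolution preserves convexity and the Lipschitz constant. Also,
$$\|\nabla^2(h*\varphi)\|\le\sqrt n\int\|\nabla\varphi\|\le8n^{3/2}/\mu,$$
which proves (a). Convolution with an even density leaves affine functions unchanged, which proves (b).

In (c), $x^\sigma$ is feasible for $P(G)$, the constraints in $B$ are active, and $-\nabla f(x^\sigma)$ is the indicator vector of $B$. Thus (2.1) holds with the stated multipliers. They are unique because the constraint gradients are linearly independent. □

Applying (c) to the terminal state and $G=\Omega$, we find that $f^*=1/2$ and that the optimal active set is $A_T$. At every other state,

$$0\le f(x^\sigma)<\tfrac14,\qquad\max_{s\in\Omega}g(x^\sigma,s)=1 . \tag{3.6}$$

### 3.3. The behavior of a local rule

**Lemma 3.4.** *Fix a deterministic local rule with reserve at most $(1-\varepsilon)n$. With probability at least $1-1/T$, we have $|A_T|\le\varepsilon n/(4L)$, and each of $x^0,\dots,x^{T-2}$ equals $x^\sigma$ for some nonterminal state $\sigma$.*

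*Proof.* We define simulated runs that do not refer to $f$, and then show that one of them is the true run with high probability.

*The simulation.* Fix a cell $\hat c\le(T-1,m)$, called the *cap*. Put $G_0=\emptyset$ and $c_{-1}=(1,1)$. For $k=0,\dots,T-2$, proceed as follows.

1. Let $D_k=\Omega\setminus G_k$.
2. Let $c_k=(t_k+1,i_k)$ be the first cell $c\ge c_{k-1}$ such that $D_k$ fails $c$ or $c=\hat c$.
3. Put $W_k=W(t_k,i_k)$, $V_k=D_k\cap W_k$, $B_k=W_k\setminus V_k$, and $\sigma_k=(t_k,i_k,V_k)$.
4. Report to the rule the iterate $x^{\sigma_k}$, multipliers equal to $1$ on $B_k$ and $0$ elsewhere, and the value and derivatives of $q_{\sigma_k}$ at that point. Let $G_{k+1}$ be its reply.

If the rule gives no reply satisfying (2.2) on such a history, put $G_{k+1}=B_k$. In all cases,

$$B_k\subset G_{k+1},\qquad|G_{k+1}\setminus W_k|\le(1-\varepsilon)n . \tag{3.7}$$

By (3.4), the run with cap $\hat c$ depends only on the sets $A_c$ with $c<\hat c$. We call the run with cap $(T-1,m)$ the *main run*. If $c_{k-1}=\hat c$ in the main run, then the main run and the run with cap $\hat c$ agree in $\sigma_0,\dots,\sigma_{k-1}$, and hence in $D_k$.

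*Concentration.* Let $Y$ be binomial with mean $y$. Then $\mathbb E e^{\pm\delta Y}\le\exp(y(\pm\delta+\delta^2))$. By Markov's inequality, each of the events
$$Y\ge(1+\delta)y+b,\qquad Y\le(1-\delta)y-b$$
has probability at most $e^{-\delta b}=e^{-6L}$.

In the run with cap $\hat c$, the set $D_k$ is independent of $A_c$ for every $c=(u,i)\ge\hat c$. Thus, given $D_k$, the count $|D_k\cap A_c|$ is binomial with mean $\alpha|D_k\cap H_i|$. There are at most $(mT)^2T\le T^5$ triples $(\hat c,k,c)$. Apply both tail bounds to all of them, and the upper bound to each $|A_u|$. The total exceptional probability is at most
$$(2T^5+T)e^{-6L}\le1/T .$$

From now on we exclude these events and consider the main run. Taking $\hat c=c_{k-1}$, we obtain

$$(1-\delta)\alpha|D_k\cap H_i|-b\ <\ |D_k\cap A_{(u,i)}|\ <\ (1+\delta)\alpha|D_k\cap H_i|+b \tag{3.8}$$

for every $k$ and every cell $(u,i)\ge c_{k-1}$. By (3.3), we also have
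$$|A_u|<(1+\delta)\alpha n+b\le2\alpha n=\frac{\varepsilon n}{4L}\qquad(1\le u\le T).$$

*The counter advances slowly.* By (3.4) and Lemma 3.1(a),
$$|W_k|\le L\cdot\frac{\varepsilon n}{4L}+\frac{\varepsilon n}4=\frac{\varepsilon n}2.$$
Together with (3.7) and $D_0=\Omega$, this gives $|D_k|\ge\varepsilon n/2$ for all $k$. Hence some part contains at least $\varepsilon^2n/12$ elements of $D_k$. By (3.3) and (3.8), $D_k$ fails every test $u$ with $(u,1)\ge c_{k-1}$.

In particular, $D_0$ fails test $1$, so $t_0=0$. If $t_{k-1}\le k-1$, then $D_k$ fails test $t_{k-1}+2\le T-1$. It follows by induction that
$$t_k\le t_{k-1}+1\le k,$$
and that $c_k$ is always a cell that $D_k$ actually fails.

*Properties (S1) and (S2).* These hold for $\sigma_0$ because $U^-(0)=\emptyset$ and the search begins at $(1,1)$. Suppose they hold for $\sigma_{k-1}$. By (3.7),
$$D_k\cap W_{k-1}\subset V_{k-1}.$$
So $D_k$ passes the tests in $U^-(t_{k-1})$ and the cells $(t_{k-1}+1,j)$ with $j<i_{k-1}$. By construction, it also passes all cells $c$ with $c_{k-1}\le c<c_k$.

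Since $t_k\in\{t_{k-1},t_{k-1}+1\}$, Lemma 3.1(a) shows that $D_k$ passes all tests in $U^-(t_k)$. Moreover, $c_k$ is the first cell of test $t_k+1$ that $D_k$ fails. The sets $A_c$ involved in these two statements lie in $W_k$, so the statements hold for $V_k$ as well.

*Property (S3).* Test $t_k+1$ is covered by (S2). Put $j=\lambda(t_k+1)\le L-1$ and $y=\alpha|D_k\cap H_{i_k}|$. Since $D_k$ fails $c_k$, the upper bound in (3.8) gives
$$(1+\delta)y>\theta_j-b>0.$$
Let $u\in U^+(t_k)$ with $u\ne t_k+1$. Then $(u,i_k)>c_k$ and $\lambda(u)\ge j+1$. Using $H_{i_k}\subset W_k$, the lower bound in (3.8), and $2\delta\theta_j\le2b$, we get
$$|V_k\cap A_{(u,i_k)}|>(1-\delta)y-b>(1-2\delta)(\theta_j-b)-b\ge\theta_j-4b\ge\theta_{\lambda(u)} .$$
Hence $V_k$ fails test $u$.

*The true run.* Every $\sigma_k$ is therefore a state, and $B_k\subset G_k\subset\Omega\setminus V_k$ by construction. Lemma 3.3(b) and (c) show that the simulation reports exactly the information obtained by solving $P(G_k)$. By induction on $k$, the main run is the true run. □

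**Theorem 3.1.** *Assume* (3.1), *and let $\eta=1/2$. For every possibly randomized local rule with reserve at most $(1-\varepsilon)n$, there is a problem with constraints* (3.2) *and a $C^\infty$ objective that satisfies Assumption A and has the following properties.*

(a) *We have $f^*-f(x^0)\le1/2$, and at most $\varepsilon n/(4L)$ constraints are active at $x^*$.*

(b) *The condition number of $f$ and the number $\chi$ are $2^{O(L)}$, with absolute implied constants.*

(c) *With probability at least $1-2^{-L}$,*
$$\max_{s\in\Omega}g(x^k,s)=1\quad\text{and}\quad f^*-f(x^k)>\tfrac14\qquad\text{for all }k\le2^L-2 .$$
*On this event the method needs at least $2^L-1$ iterations.*

*Proof.* Apply Lemma 3.4 for each value of the rule's random bits. By averaging, there is a fixed choice of $A_1,\dots,A_T$ for which its conclusion holds with probability at least $1-1/T$ over these bits. Take the corresponding $f$ from Lemma 3.3. Then (3.6) gives (c). It also gives (a), because $x^0$ and $A_T$ do not depend on the random bits.

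For (b), note that $1/\mu=16mn^2T\le16T^4$. By Lemma 3.3(a), the condition number of $f$ is at most $9n^{3/2}/\mu^2$. Take $\hat x=(-1,\dots,-1)^T$ and $r=\Lambda=1$. Since $\|\hat x-x^0\|\le2\sqrt n$, we have
$$f(\hat x)-f(x^0)\le\mu n/2+2n\le3n.$$
We may thus take $R^2=6n/\mu$ and $M=5\sqrt n$, which gives $\chi=480n^{3/2}/\mu^2$. These constants depend only on $n$, $\varepsilon$, and $L$, so they may be supplied to the rule in advance. □

**Theorem 3.2.** *Fix $0<\varepsilon\le1$, and suppose that a local rule with reserve at most $(1-\varepsilon)n$ is given in each dimension $n$. For all sufficiently large $\bar K$, there is a problem satisfying Assumption A, of dimension $O((\log\bar K)^4)$, such that for $\eta=1/2$ the quantity* (2.4) *is at most $\bar K$, while the rule needs*
$$\Omega\big(\bar K/(\log\bar K)^8\big)$$
*iterations with probability at least $1/2$. The implied constants depend only on $\varepsilon$.*

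*Proof.* Put $n_L=\lceil(12L)^4/\varepsilon^3\rceil$. Condition (3.1) holds for $n=n_L$ when $L$ is large. The problem in Theorem 3.1 has
$$K\le4/\mu=64mn_L^22^L=:K_L .$$
Choose the largest $L$ with $K_L\le\bar K$. Then $L\le\log_2\bar K$ and $\bar K<K_{L+1}=O(L^82^L)$. Now apply Theorem 3.1(c). □

*Remark 3.1.* Fix $0<\beta\le1/3$, and take $\varepsilon=n^{\beta-1/3}$ and $L=\lfloor n^{3\beta/4}/12\rfloor$. Theorem 3.1 gives $2^{\Omega(n^{3\beta/4})}$ iterations for every reserve $\ell\le n-n^{2/3+\beta}$, although $\ln\chi=O(n^{3\beta/4})$. No local rule with such a reserve has a polynomial bound, even in expectation.

*Remark 3.2.* Some restriction on the information about $f$ is necessary. On each of our problems, an omniscient rule reaches $x^*$ in at most $n$ single exchanges with reserve zero.

To see this, call $B\subset\Omega$ irreducible if all its proper subsets have smaller optimal values. Such a set loses no index when zero multipliers are dropped, and some irreducible set has value $f^*$. Given a nonempty irreducible $B$, take a proper subset $B'$ of largest value, minimal under inclusion. Then $B'$ is irreducible, and $x(B')$ violates some $s\in B$. Adding $s$ strictly raises the value, so $B'\cup\{s\}=B$. Repeating this step gives a chain from $\emptyset$ to an optimal set.

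## 4. An exchange method with reserve $n$

We return to an arbitrary problem (P) satisfying Assumption A. Translate the variables so that $\hat x=0$, and let $C$ be the intersection of the feasible set with $\mathcal B$. The method below uses its reserve to impose a linear inequality that is valid on $C$. It chooses this inequality centrally among those that might still separate $C$ from the iterates.

**Lemma 4.1.** *Suppose that $a^Tz<1$ for all $z\in C$. Then there is $S\subset\Omega$ with $|S|\le n$ such that $a^Tx<1$ for every $x\in\mathcal B$ that is feasible for $P(S)$.*

*Proof.* The compact convex set $\{x\in\mathcal B:a^Tx\ge1\}$ and the closed convex sets $\{x:g(x,s)\le0\}$, $s\in\Omega$, have no common point. By compactness and Helly's theorem, some subfamily with at most $n+1$ members has no common point. The first set belongs to this subfamily, because (P) is feasible. □

**Algorithm 4.1.**

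*Step 0.* Put $G_0:=E_0:=\emptyset$, $x^0:=x(\emptyset)$, $k:=0$, and $Q:=\{y:\|y\|\le1/r\}$.

*Step 1.* If $g(x^k,s)\le\eta$ for all $s\in\Omega$, stop. Otherwise let $a$ be the center of gravity of $Q$.

*Step 2.* If some $z\in C$ satisfies $a^Tz\ge1$, replace $Q$ by $\{y\in Q:y^Tz\le1\}$ and return to Step 1. Otherwise choose $S$ as in Lemma 4.1.

*Step 3.* Put $G_{k+1}:=E_k\cup S$. Solve $P(G_{k+1})$ to obtain $x^{k+1}$ and $E_{k+1}$, and increase $k$ by one.

*Step 4.* Replace $Q$ by $\{y\in Q:y^Tx^k\ge1\}$ and return to Step 1.

This is a local rule with reserve $n$. It also has a single-exchange form, in which Step 3 is replaced by the following.

*Step 3′.* While $x^k$ violates some $s\in S$, put $G_{k+1}:=E_k\cup(G_k\cap S)\cup\{s\}$, solve $P(G_{k+1})$, and increase $k$ by one.

In this form, only one index enters at a time, and it is violated. The reserve consists solely of indices held over from the preceding subproblem.

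**Theorem 4.1.** *Under Assumption A, Algorithm* 4.1 *is well defined and stops after at most $4n\ln\chi$ iterations. With Step* 3′, *it stops after at most $4n^2\ln\chi$ iterations.*

*Proof.* We first show that $Q$ contains a ball of radius $1/(r\chi)$ whenever the test in Step 1 fails. In that case $\|x^k-x^*\|>\eta/\Lambda$, so Proposition 2.1 gives
$$f^*-f(x^k)>\frac{\mu\eta^2}{2\Lambda^2}.$$
Let $X=\operatorname{conv}\{x^0,\dots,x^k\}\subset\mathcal B$. We have $f\le f(x^k)$ on $X$ and $f\ge f^*$ on $C$. The distance between $X$ and $C$ is therefore at least
$$d:=\frac{\mu\eta^2}{2\Lambda^2M}.$$

Hence there is a unit vector $v$ such that $v^Tx\ge\tau+d$ on $X$, where $\tau=\max_{z\in C}v^Tz$. Note that $\tau>0$ and $\tau+d\le R$. The vector $y^0=v/(\tau+d/2)$ satisfies
$$(y^0)^Tx\ge1+\frac d{2R}\quad(x\in X),\qquad(y^0)^Tz\le1-\frac d{2R}\quad(z\in C).$$
Every $y$ with $\|y-y^0\|\le d/(2R^2)$ thus satisfies $y^Tx\ge1$ on $X$ and $y^Tz\le1$ on $C$. Since $C$ contains the ball of radius $r$ about the origin, also $\|y\|\le1/r$. All these vectors belong to $Q$. By (2.3), $d/(2R^2)\ge1/(r\chi)$, which proves the claim. In particular, the center of gravity in Step 1 is defined.

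We now use Grünbaum's theorem [10]: a half-space whose boundary passes through the center of gravity of a convex body contains at most a fraction $1-1/e$ of its volume. In Step 2, the new $Q$ lies in $\{y:y^Tz\le a^Tz\}$. In Step 4, Lemma 4.1 gives $a^Tx^k<1$, so the new $Q$ lies in $\{y:y^Tx^k\ge a^Tx^k\}$; it is empty if $x^k=0$. Each update therefore multiplies the volume by at most $1-1/e$.

If the stopping test fails after $j$ updates, then
$$\chi^{-n}\le(1-1/e)^j,$$
and so $j\le3n\ln\chi$. Thus there are at most $1+3n\ln\chi\le4n\ln\chi$ updates. With Step 3, each needs at most one subproblem. With Step 3′, each needs at most $n$, because an index of $S$, once added, stays until the loop ends. □

*Remark 4.1.* Theorem 4.1 counts subproblems. Each update also requires a center of gravity, a linear optimization over $C$, and possibly the selection of $S$. We make no claim about the practical efficiency of these steps. Theorem 3.1 grants all such work for free as well, so the upper and lower bounds concern the same model.

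## 5. Concluding remarks

For strongly convex SIP, and for local exchange rules that keep all positive multipliers, a polynomial iteration bound is possible with a reserve of $n$ constraints and impossible with $n-n^{2/3+\beta}$. In particular, no local adding rule makes the dropping rule of [19] polynomial, however many violated constraints it adds. With a reserve of at most a fixed fraction of $n$ below one, the best worst-case bound in terms of $K$ is within a polylogarithmic factor of the bound for adding an arbitrary $\eta$-violated index.

The lower bound is asymptotic and has large constants, so it does not conflict with the good numerical results in [19]. We do not know whether the exponent $1/4$ is optimal or where the transition lies inside the remaining window. Our proof does not cover methods that discard constraints with positive multipliers or solve trial subproblems. It also leaves open whether a smaller reserve suffices for structured families, such as polynomial approximation on an interval.

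## References

[1] E. Bach, Y. Disser, S. Huiberts, and N. Mosis, *An unconditional lower bound for the active-set method in almost-linear programming*, arXiv:2507.16648.

[2] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), pp. 488–499.

[3] J. A. De Loera, J. Haddock, and L. Rademacher, *The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential*, SIAM J. Comput., 49 (2020), pp. 138–169.

[4] Y. Disser, G. Loho, M. Maat, and N. Mosis, *Lower bounds for ranking-based pivot rules*, arXiv:2512.16684.

[5] Y. Disser and N. Mosis, *An unconditional lower bound for the active-set method on the hypercube*, arXiv:2502.18019.

[6] B. C. Eaves and W. I. Zangwill, *Generalized cutting plane algorithms*, SIAM J. Control, 9 (1971), pp. 529–542.

[7] *Finding the sink of an acyclic unique sink orientation takes superpolynomial time*, preprint, arXiv:2612.37748, 2026.

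[8] B. Gärtner, *A subexponential algorithm for abstract optimization problems*, SIAM J. Comput., 24 (1995), pp. 1018–1035.

[9] M. Grötschel, L. Lovász, and A. Schrijver, *The ellipsoid method and its consequences in combinatorial optimization*, Combinatorica, 1 (1981), pp. 169–197.

[10] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.

[11] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015), pp. 1–14.

[12] R. Hettich and K. O. Kortanek, *Semi-infinite programming: Theory, methods, and applications*, SIAM Rev., 35 (1993), pp. 380–429.

[13] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, O. Shisha, ed., Academic Press, New York, 1972, pp. 159–175.

[14] A. Yu. Levin, *On an algorithm for the minimization of convex functions*, Soviet Math. Dokl., 6 (1965), pp. 286–290.

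[15] J. Matoušek and T. Szabó, *RANDOM EDGE can be exponential on abstract cubes*, Adv. Math., 204 (2006), pp. 262–277.

[16] D. J. Newman, *Location of the maximum on unimodal surfaces*, J. ACM, 12 (1965), pp. 395–398.

[17] A. Oustry and M. Cerulli, *Convex semi-infinite programming algorithms with inexact separation oracles*, Optim. Lett., 19 (2025), pp. 437–462.

[18] D. M. Topkis, *Cutting-plane methods without nested constraint sets*, Oper. Res., 18 (1970), pp. 404–413.

[19] L. Zhang, S.-Y. Wu, and M. A. López, *A new exchange method for convex semi-infinite programming*, SIAM J. Optim., 20 (2010), pp. 2959–2977.
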